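# Resilient Control under Denial-of-Service: The Exact Limit When the Controller Can Hear the Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stabilizable linear process whose noisy state is sent over a channel under Denial-of-Service (DoS), with transmission attempts at least $\Delta$ apart. Feng and Tesi proved that stability can be preserved if $1/T+\Delta/\tau_D<1$, where $1/T$ and $1/\tau_D$ bound the duty cycle and the frequency of the attack. Beyond this bound the attacker can destroy every packet. We show that stabilization may nevertheless be possible. If the controller observes without error when the channel is jammed, the exact threshold for deterministic schemes and non-Hurwitz processes is $1/T+\Delta/(2\tau_D)=1$. An analog scheme, which uses exact timing and lets the sensor observe the jamming too, works up to and including this threshold. A digital scheme, in which only the controller observes the jamming, works strictly below it, given the attack parameters and a fast enough clock. Between the two thresholds, we bound the required clock rate from both sides and show that it is exponential in the instability of the process.

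## I. Introduction

In cyber-physical systems, feedback loops are often closed over wireless links, which an adversary can disable by jamming. The resulting losses, known as Denial-of-Service (DoS), can be timed to do the greatest damage, so guarantees are usually sought in the worst case.

De Persis and Tesi [1] introduced a model that limits only the frequency and the duration of DoS. For this model, Feng and Tesi [2] showed that predictors with state resetting ensure stability whenever $1/T+\Delta/\tau_D<1$. They called this bound the best possible, because stronger attacks can block all transmissions. It has since served as the benchmark for remote architectures [3], quantized control [4] and data-driven control [5].

Randomized transmission removes the frequency constraint in consensus problems [6]. That guarantee is probabilistic, and it requires that the attacker learn of an attempt only after it is made. It does not cover an attacker who can hit each attempt.

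Blocking packets, however, is not the same as blocking information. In communications, it is known that the timing of jammed packets can carry data [7], [8], and that a jammer cannot forge silence [9], [10]. The closest of these works is [9], which determines how long an adversary with a finite broadcast budget can delay a message in a slotted network. Stabilization through timing alone, with random delays and no adversary, is studied in [11].

This paper determines what these ideas achieve in the model of [1], [2]. A controller that detects jamming without error can tolerate *exactly twice* the attack frequency at each duty cycle, for every stabilizable process that is not already asymptotically stable. This holds against an attacker who knows the scheme and the state, and even if no packet is ever delivered. To our knowledge, it is the first worst-case stability guarantee beyond the bound of [2].

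Section II gives the framework and summarizes the results. Section III presents the analog scheme, the matching impossibility result and the digital scheme. Section IV revisits the example of [2], and Section V concludes.

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|S|$ for the Lebesgue measure of $S\subseteq\mathbb R$. Logarithms are natural.

## II. The framework

### A. Process dynamics and network

As in [2], the process is
$$\dot x(t)=Ax(t)+Bu(t)+d(t),\qquad y(t)=x(t)+n(t),\tag{1}$$
where $x\in\mathbb R^{n_x}$ and $(A,B)$ is stabilizable. The disturbance $d$ and the noise $n$ are bounded, with unknown bounds.

Let $\Xi\subseteq\mathbb R_{\ge0}$ be the set of times under DoS. An attempt at time $t$ is *blocked* if $t\in\Xi$, and is delivered at once otherwise.

A *scheme* consists of a sensor and a controller. Both are deterministic, and may be nonlinear, time-varying and of unlimited memory. We assume that the closed loop has a unique solution.

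- The sensor uses $y$ on $[0,t]$ to decide whether to make an attempt at $t$, and what to send. Attempts must be at least $\Delta>0$ apart.
- The controller computes $u(t)$ from the packets delivered in $[0,t]$ and their arrival times.

The controller *listens* if $u(t)$ may also depend on $\Xi\cap[0,t]$. The sensor *listens* if its decision at $t$ may also depend on $\Xi\cap[0,t[$. Listening is an idealization of carrier sensing. A listening controller is **not** told whether a packet was sent while the channel was jammed.

### B. Control objective

The closed loop is *stable* if, for every initial state and all bounded $d$ and $n$, the signals $x$ and $u$ are bounded, and converge to zero whenever $d$ and $n$ do. Internal variables such as clocks and quantizer ranges need not converge.

### C. Assumptions: time-constrained DoS

The set $\Xi$ is the union of the intervals
$$H_j=\{h_j\}\cup[h_j,h_j+\tau_j[,\qquad \tau_j\ge0,\quad h_{j+1}>h_j+\tau_j .$$
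An interval with $\tau_j=0$ is a *pulse*. Let $N(\tau,t)$ be the number of transitions $h_j$ in $[\tau,t[$, and let $\Xi(\tau,t)=\Xi\cap[\tau,t]$.

**Assumption 1** (*DoS frequency*). For some $\eta\ge0$ and $\tau_D>0$, and all $t\ge\tau\ge0$,
$$N(\tau,t)\le\eta+(t-\tau)/\tau_D .$$

**Assumption 2** (*DoS duration*). For some $\kappa\ge0$ and $1<T<\infty$, and all $t\ge\tau\ge0$,
$$|\Xi(\tau,t)|\le\kappa+(t-\tau)/T .$$

For given $(\eta,\kappa,\tau_D,T)$, such a signal is called *admissible*. A scheme is *stabilizing* if the closed loop is stable for every admissible signal. Unlike [2], we do not require $\tau_D>\Delta$.

### D. Previous work and paper contribution

**Theorem 1** ([2, Theorem 2]). *Suppose that*
$$\frac1T+\frac{\Delta}{\tau_D}<1.\tag{2}$$
*Then transmission with period $\Delta$, together with a predictor that is reset at each delivered measurement, is stabilizing for all $\eta$ and $\kappa$.*

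Neither device listens in Theorem 1. We show that if both listen, (2) can be replaced by
$$\frac1T+\frac{\Delta}{2\tau_D}\le1\tag{3}$$
(Theorem 2). If $A$ is not Hurwitz, (3) is also necessary for stabilizing schemes to exist for all $\eta$ and $\kappa$ (Theorem 3).

The factor two is already visible for a single bit. Let the sensor transmit at the even multiples of $\Delta/2$ to send 0, and at the odd multiples to send 1. To destroy the packets, the attacker must cover one of these sets. To hide the bit, it must cover both. The task is to convey, at the same threshold, enough information to control an arbitrarily unstable process.

For digital schemes, let $E$ be the sum of the positive real parts of the eigenvalues of $A$, with multiplicity, and let
$$\xi=\frac{E\Delta}{1-1/T}.\tag{4}$$
Suppose that the clock has $b$ ticks per $\Delta$, and that (3) is strict. We show that any even $b\ge7(\xi+2)e^\xi$ suffices, even if the sensor does not listen, provided that sampling preserves stabilizability and the attack parameters are known (Theorem 4). When $1/T+\Delta/\tau_D>1$, the inequality $b\ge\xi(e^\xi-1)$ is necessary to handle all $\eta$ and $\kappa$ (Theorem 5).

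## III. Main results

### A. Key lemma

We construct a continuum of transmission schedules, no two of which can be blocked together for long. Fix a starting time $r\ge0$, and let
$$\theta(t)=t-r-|\Xi(r,t)|,\qquad t\ge r,$$
be the DoS-free time since $r$. This function is continuous, nondecreasing and unbounded. For $s>1$, define
$$\varphi(s)=\min\{t\ge r:\ \theta(t)=\Delta\log s\}.$$
The function $\varphi$ is strictly increasing and unbounded, and $\varphi(s)>r$.

The *schedule* of a *tag* $w\in\,]0,1[$ is the sequence $a_1<a_2<\cdots$ in which $a_1=\varphi(1+w)$, and $a_{i+1}$ is the first of the instants $\varphi(l+w)$, $l=1,2,\dots$, that is at least $a_i+\Delta$. Distinct tags have disjoint schedules. Whether $t$ belongs to a schedule is determined by $\Xi\cap[0,t[$.

A tag is *alive at $t$* if all instants of its schedule in $[r,t[$ belong to $\Xi$.

**Lemma 1.** *Let (3) hold. There is a constant $Q$, depending only on $(\eta,\kappa,\tau_D,T,\Delta)$, such that for every admissible signal and every $r$, at most one tag is alive at any $t\ge r+Q$.*

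*Proof.* If $\varphi(s)\in H_j$, then $\varphi(s)=h_j$. Otherwise $\theta$ would be constant on the nondegenerate interval $[\max\{h_j,r\},\varphi(s)]$, contradicting the minimality of $\varphi(s)$. Thus every blocked instant of a schedule is a transition.

Let $w$ be alive at $t$, and let $a_1,\dots,a_p$ be its instants before $t$. For $i\le p$, write $a_i=h_{j(i)}$ and $a_{i+1}=\varphi(l+1+w)$. Then $l\ge i$ and $\varphi(l+w)<a_i+\Delta$. Hence
$$\begin{aligned}\theta(a_{i+1})&\le\theta(a_i+\Delta)+\Delta\log\frac{l+1+w}{l+w}\\&\le\theta(a_i)+\Delta-\min\{\tau_{j(i)},\Delta\}+\Delta\log\frac{i+1}{i}.\end{aligned}$$
Since $\theta(a_1)\le\Delta\log2$ and $t\le a_{p+1}$, summation gives
$$\theta(t)\le\Delta\log(2p+2)+\sum_{i=1}^p\big(\Delta-\min\{\tau_{j(i)},\Delta\}\big).$$

Now suppose that two tags are alive at $t$, and put $N=N(r,t)$. The two tags use disjoint sets of transitions, and all summands are nonnegative. Therefore
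$$2\theta(t)\le2\Delta\log(2N+2)+N\Delta-\sum_{h_j\in[r,t[}\min\{\tau_j,\Delta\}.\tag{5}$$

Assumption 2 gives $\tau_j\le\bar\tau:=\kappa/(1-1/T)$. Setting $\alpha=\Delta/(\Delta+\bar\tau)\in\,]0,1]$, we obtain $\min\{\tau_j,\Delta\}\ge\alpha\tau_j$. At most one DoS interval starts before $r$ and meets $[r,t]$. So the sum in (5) is at least
$$\alpha\big(|\Xi(r,t)|-\bar\tau\big)\ge\alpha|\Xi(r,t)|-\Delta .$$
With $\ell=t-r$, it follows that
$$2\ell\le(2-\alpha)|\Xi(r,t)|+(N+1)\Delta+2\Delta\log(2N+2).$$
Assumptions 1 and 2 now yield
$$\Big(2-\frac2T-\frac\Delta{\tau_D}+\frac\alpha T\Big)\ell\le2\kappa+(\eta+1)\Delta+2\Delta\log\Big(2\eta+2+\frac{2\ell}{\tau_D}\Big).$$
By (3), the coefficient on the left is at least $\alpha/T>0$. The right side grows logarithmically in $\ell$, so $\ell$ is less than a constant $Q$ of the stated kind. ∎

### B. Analog timing-based scheme

Fix an injection $\iota:\mathbb R^{n_x}\to\,]0,1[$. The scheme works in rounds, with starting times $0=r_0<r_1<\cdots$.

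In round $i$, schedules are constructed with $r=r_i$. The sensor follows the schedule of the tag $\iota(y(r_i))$, and each packet contains $y(r_i)$. Let $r_i^*$ be the first of the times $r_i+\Delta,r_i+2\Delta,\dots$ at which at most one tag is alive. The sensor is silent from $r_i^*$ until $r_{i+1}:=r_i^*+\Delta$. Attempts are thus at least $\Delta$ apart, and both devices can determine the rounds by listening.

At time $r_{i+1}$ the controller knows $y(r_i)$. Indeed, either a packet has been delivered, or the true tag is alive at $r_i^*$ and is the only such tag.

Choose $K$ such that $\Phi=A+BK$ is Hurwitz. We use the predictor of [2] with a delayed reset. Let $u=K\hat x$ and $\hat x(0)=0$, let $\dot{\hat x}=A\hat x+Bu$ within rounds, and set
$$\hat x(r_{i+1})=e^{A(r_{i+1}-r_i)}y(r_i)+\int_{r_i}^{r_{i+1}}e^{A(r_{i+1}-\tau)}Bu(\tau)\,d\tau .$$

**Theorem 2.** *The above scheme, in which both devices listen, is stabilizing for all $\eta,\kappa$ and all $\tau_D,T$ satisfying (3). It does not depend on these four parameters.*

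*Proof.* By Lemma 1, $2\Delta\le r_{i+1}-r_i\le Q+2\Delta$. For $t\in[r_{i+1},r_{i+2}[$, the error $e=\hat x-x$ satisfies
$$e(t)=e^{A(t-r_i)}n(r_i)-\int_{r_i}^te^{A(t-\tau)}d(\tau)\,d\tau ,$$
where $t-r_i\le2Q+4\Delta$. Hence $e$ is bounded, and converges to zero if $d$ and $n$ do. Since $\dot x=\Phi x+BKe+d$, the same holds for $x$ and for $u=K(x+e)$. ∎

**Remark 1.** This scheme encodes a real vector in an instant of time, so it needs exact timing. Section III-D removes this idealization.

### C. Optimality of the bound

The attacker makes two runs indistinguishable by jamming both of them. Arguments of this kind appear in [9].

**Lemma 2.** *Let $k\in\{1,2\}$ and $1/T+\Delta/(k\tau_D)>1$. There exist $\eta,\kappa$ with the following property. For any scheme and any $k$ initial states, with $d=n=0$, a single admissible signal blocks every attempt in all $k$ runs.*

*Proof.* For an integer $L$, let $P=(L-1)\Delta/(1-1/T)$. By hypothesis, we can take $L$ so large that $P>L\Delta$ and $kL+1\le P/\tau_D$.

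Start from the signal made of the *blackouts* $[iP+L\Delta,(i+1)P[$, $i\ge0$, and repeat the following step. Find the earliest time $t$ at which an attempt is delivered in any of the $k$ runs. If $t$ is the right endpoint of a blackout, extend that blackout by $\Delta/3$. Otherwise add a pulse at $t$.

By causality, a step changes neither the runs before $t$ nor the attempts at $t$. Since attempts in each run are at least $\Delta$ apart, the treated times do not accumulate. The resulting signal therefore blocks all attempts.

Each blackout is extended at most twice, because three attempts within $2\Delta/3$ would require three runs. So each period $[iP,(i+1)P[$ contains at most $kL+1\le P/\tau_D$ transitions, and its DoS duration is at most $P-L\Delta+\Delta=P/T$. An interval of length $\ell$ meets at most $\ell/P+2$ periods. The signal is thus admissible with $\eta=2P/\tau_D$ and $\kappa=2P/T$. ∎

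**Theorem 3.** *Suppose that $A$ is not Hurwitz.*

*(i) If $1/T+\Delta/\tau_D>1$, there exist $\eta,\kappa$ for which no scheme with a non-listening controller is stabilizing, even if the sensor listens.*

*(ii) If $1/T+\Delta/(2\tau_D)>1$, there exist $\eta,\kappa$ for which no scheme is stabilizing, even if both devices listen.*

*Proof.* Choose $x_0$ such that $e^{At}x_0\not\to0$, and consider the runs from $0$ and from $x_0$, with $d=n=0$. For (i), apply Lemma 2 with $k=1$ to each run separately. For (ii), apply it with $k=2$ to both runs together.

In either case the controller has the same information in the two runs, so it produces the same input. The two states differ by $e^{At}x_0$ and cannot both converge to zero. ∎

**Remark 2.** Part (i) confirms the threshold of [2] for controllers that see only packets, and extends it to all transmission policies. When (3) holds and $1/T+\Delta/\tau_D>1$, Lemma 2 provides attacks under which the scheme of Theorem 2 delivers no packet at all. The state still converges to zero.

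### D. Digital timing-based scheme

Let $\delta=\Delta/b$, with $b$ a positive integer, and let $A_\delta=e^{A\delta}$ and $B_\delta=\int_0^\delta e^{A\tau}B\,d\tau$.

In a *digital scheme*, the sensor reads $y$ and makes attempts only at the *ticks* $q\delta$, and $u$ is constant between ticks. Listening reveals only the bits $\beta_q$, where $\beta_q=1$ if $q\delta\in\Xi$ and $\beta_q=0$ otherwise. A listening controller knows $\beta_q$ at tick $q$, and a listening sensor knows it at tick $q+1$. A tick with $\beta_q=0$ is *clear*.

Consider $J$ consecutive points of a grid with step $\lambda$. An interval of length $\ell$ contains at most $\ell/\lambda+1$ of them. By Assumptions 1 and 2, the number of these points outside $\Xi$ is therefore at least
$$\Big(1-\frac1T-\frac\lambda{\tau_D}\Big)J-\frac\kappa\lambda-\eta-1.\tag{6}$$

Suppose that (3) is strict and $b$ is even. By (6), there is a $D$ such that any $D$ successive ticks spaced $\Delta/2$ apart include a clear one. A *duel* between two alternatives uses $D$ such ticks, followed by $b$ silent ticks. The first alternative calls for attempts at the odd-numbered ones among these $D$ ticks, and the second at the even-numbered ones. At a clear tick, the presence or absence of a packet tells the alternatives apart. So a duel conveys one bit to a listening controller, whether or not the sensor listens.

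The rate of duels vanishes as $\eta$ and $\kappa$ grow. The next lemma gives a rate independent of these constants. It first shrinks a list of candidate messages and then resolves the list, a method due to Ahlswede [12]. For an integer $m\ge2$, define
$$R_m=\Big(1-\frac1T-\frac\delta{\tau_D}\Big)\frac{\log(2m)}{(b+m-1)\delta}-\frac{\log2}{\tau_D}.\tag{7}$$

**Lemma 3.** *Let (3) be strict, let $b$ be even, and let $0<R<R_m$. Fix $\eta$ and $\kappa$, and suppose that both devices listen. For every sufficiently large integer $\ell$, there is a code that conveys any one of $\lceil e^{R\ell\delta}\rceil$ messages in $\ell$ ticks, under every admissible signal. Even if the sensor is given incorrect bits $\beta_q$, its attempts are at least $b$ ticks apart and it is silent in the last $b$ ticks.*

*Proof.* Each packet contains the message. Both devices keep a list, which initially holds all messages. The code assigns attempts to the listed messages, and the sensor makes those assigned to the true one. A message is deleted when a tick assigned to it is clear. Thus the true message stays on the list unless a packet is delivered, and it suffices to reduce the list to at most one element.

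Let $R_m^\varepsilon$ be (7) with $\log(2m)$ replaced by $\log(2m/(1+\varepsilon))$. Choose $\varepsilon\in\,]0,1[$ and $R'$ such that $R<R'<R_m^\varepsilon$.

*Stage 1.* Call a tick, other than the first, *open* if the preceding tick is clear. A blocked open tick $q$ requires a transition in $](q-1)\delta,q\delta]$.

Group the open ticks into consecutive *frames* of $b+m-1$. At the start of each frame, end the stage if the list has size $M\le m/\varepsilon$. Otherwise, split the list by a fixed rule into $m$ classes of size at most $\lceil M/m\rceil\le(1+\varepsilon)M/m$. Assign the $j$-th open tick of the frame to the $j$-th class. The last $b-1$ open ticks are unused, which ensures the spacing of attempts.

If $k$ of the $m$ assigned ticks are blocked, then $k$ classes survive. Since $k\le2^{k-1}$ for every integer $k\ge0$, the frame multiplies the list size by at most
$$2^k\,\frac{1+\varepsilon}{2m}.$$

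Suppose that the stage is still running after $\ell_1=\lceil\ell R/R'\rceil$ ticks. By (6), the number of completed frames is at least
$$\Big(1-\frac1T-\frac\delta{\tau_D}\Big)\frac{\ell_1}{b+m-1}-O(1),$$
where $O(1)$ is independent of $\ell$ and of the DoS signal. By Assumption 1, at most $\eta+\ell_1\delta/\tau_D$ open ticks have been blocked. The list size after the last completed frame is therefore at most
$$\exp\big((R'-R_m^\varepsilon)\ell_1\delta+O(1)\big).$$
This is less than 1 for large $\ell$, a contradiction.

*Stage 2.* While at least two messages remain, run a duel between the first two, and assign no attempts to the others. Each duel deletes at least one message, so this stage takes $O(1)$ ticks.

Since $\ell-\ell_1\to\infty$, both stages end before the last $b$ ticks when $\ell$ is large. The sensor stops by then in any case. The spacing of its attempts holds for every bit sequence by construction. ∎

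It remains to dispense with listening at the sensor. The controller will report the bits $\beta_q$ by moving the process, an idea used in [13]. Since the noise bound is unknown, these reports can be misread. We tie their amplitude to the range of a zooming quantizer, in the spirit of [14], so that any resulting error is of the order of the noise.

**Theorem 4.** *Let (3) be strict, let $b$ be even, and let $(A_\delta,B_\delta)$ be stabilizable. Suppose that $E<R_m$ for some $m\ge2$, which holds in particular if*
$$b\ge7(\xi+2)e^\xi.\tag{8}$$
*Then, for every $\eta$ and $\kappa$, there is a stabilizing digital scheme in which only the controller listens.*

*Proof.* Split off the Hurwitz part of $A$ by a change of coordinates. Its state is bounded, or convergent to zero, whenever $u$ and $d$ are. We may thus assume that all eigenvalues of $A$ have nonnegative real part. Then $(A_\delta,B_\delta)$ is controllable. Fix $v$ with $\|B_\delta v\|=1$.

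*Step 1: the quantizer.* Divide time into blocks of equal length $t_B$. Each block consists of two duels, then $\ell$ ticks for the code of Lemma 3, and then $n_x$ ticks for steering. Thus $t_B=\ell\delta+O(1)$. Let $G=e^{At_B}$ and $g=\|G\|\ge1$.

The image of the unit ball under $G$ has a $\frac14$-net $\mathcal C$ with at most $C\prod_j\max\{1,\sigma_j\}$ points, where $\sigma_j$ are the singular values of $G$ and $C$ depends only on $n_x$. The product is the largest norm of an exterior power of $G$. By Gelfand's formula it equals $e^{Et_B+o(t_B)}$. Choose $R\in\,]E,R_m[$, and fix $\ell$ so large that Lemma 3 can convey any point of $\mathcal C$.

*Step 2: the scheme.* Let $y_i=y(it_B)$. Both devices keep a range $s_i$, with $s_0=1$. The two duels of block $i$, during which $u=0$, tell the controller which of the following cases holds.

| Case | Condition | Correction $c_i$ | Next range $s_{i+1}$ |
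|---|---|---|---|
| overflow | $\lVert y_i\rVert>s_i$ | $0$ | $\max\{1,2gs_i\}$ |
| active | $s_i/(4g)<\lVert y_i\rVert\le s_i$ | a point of $s_i\mathcal C$ nearest to $Gy_i$ | $s_i/2$ |
| idle | $\lVert y_i\rVert\le s_i/(4g)$ | $0$ | $s_i/2$ |

Duels never fail, so the two copies of $s_i$ always agree. In overflow and idle blocks, nothing more is sent and $u=0$.

In an active block, the sensor sends $c_i/s_i$ using Lemma 3. During the code, the controller applies $u=\beta_qs_iv$ on $[q\delta,(q+1)\delta[$. At tick $q+1$, the sensor takes $\beta_q$ to be 1 exactly when
$$\|y((q+1)\delta)-A_\delta y(q\delta)\|>s_i/2 .$$
The controller decodes a point $\tilde c_i\in s_i\mathcal C$, using a default point if decoding fails. By controllability, it can choose the last $n_x$ inputs so that the inputs of the whole block contribute exactly $-\tilde c_i$ to $x((i+1)t_B)$. This can be done with
$$\|u\|\le C_1s_i\le4gC_1\|y_i\|\tag{9}$$
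throughout the block. Here and below, the constants $C_j$ depend only on the design.

*Step 3: misread bits.* Let $\nu_i$ be the supremum of $\|d\|+\|n\|$ on $[it_B,(i+1)t_B]$. The vector tested by the sensor is within $C_2\nu_i$ of $\beta_qs_iB_\delta v$. If $s_i>2C_2\nu_i$, all bits are read correctly and $\tilde c_i=c_i$. Otherwise,
$$\|\tilde c_i-c_i\|\le s_i\operatorname{diam}\mathcal C\le2C_2\nu_i\operatorname{diam}\mathcal C .$$
In every block, therefore,
$$y_{i+1}=Gy_i-c_i+\omega_i,\qquad\|\omega_i\|\le C_3\nu_i .$$
From the table we obtain
$$\|y_{i+1}\|\le g\|y_i\|+\|\omega_i\|\quad\text{in every block},\tag{10}$$
$$\|y_{i+1}\|\le s_i/4+\|\omega_i\|\quad\text{if block $i$ does not overflow}.\tag{11}$$
By (9), both $\|x\|$ and $\|u\|$ are at most $C_4(\|y_i\|+\nu_i)$ in block $i$. It suffices to show that $y_i$ is bounded, and tends to zero if $\omega_i$ does.

*Step 4: stability.* Call $i\ge1$ an *escape* if block $i$ overflows and block $i-1$ does not. At an escape, (11) gives $s_i<\|y_i\|\le s_i/2+\|\omega_{i-1}\|$. With $W=\sup_{j\ge i-1}\|\omega_j\|$, this implies $s_i<\|y_i\|\le2W$. Then (10) gives
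$$\|y_{i+j}\|\le(2+j)g^jW,\qquad j\ge0.\tag{12}$$
If $j\ge1$ and blocks $i,\dots,i+j-1$ all overflow, then
$$(2g)^{j-1}\le s_{i+j}\le(2g)^j\max\{1,2W\}.$$
Comparison with (12) bounds the length of this run of overflows, and the values of $y$ and $s$ along it, in terms of $g$ and $\sup_j\|\omega_j\|$. A run starting at block 0 is finite by the same comparison. Between runs, $\|y_j\|\le s_j$ and $s_j$ decreases. Hence $y_i$ is bounded.

Now let $\omega_i\to0$. If there are finitely many escapes, then eventually $\|y_i\|\le s_i\to0$. Otherwise, consider an escape $i$ so late that $4gW\le1$. Then $s_{i+1}=1$ and $\|y_{i+1}\|\le3gW\le1$. Until the next escape,
$$\|y_{i+j}\|\le\min\{2^{1-j},(2+j)g^jW\}.$$
The supremum of the right side over $j\ge0$ tends to zero with $W$. Hence $y_i\to0$.

*Step 5: sufficiency of (8).* Since (3) is strict, $\Delta/\tau_D<2(1-1/T)$. So (7) gives
$$\frac{R_m\Delta}{1-1/T}>\frac{(b-2)\log(2m)}{b+m-1}-\log4 .$$
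Take $m=\lceil2e^{\xi+1}\rceil$ and $\zeta=\xi+\log4$, so that $\log(2m)\ge\zeta+1$. The right side is at least $\xi$ if $(b-2)(\zeta+1)\ge\zeta(b+m-1)$, that is, if $b\ge\zeta(m+1)+2$. Finally,
$$\zeta(m+1)+2\le(\xi+1.4)(5.5e^\xi+2)+2\le7(\xi+2)e^\xi .$$
Thus (8) implies $R_m>E$. ∎

The order of growth in (8) cannot be reduced. The proof uses the volume argument of data-rate theorems [15].

**Theorem 5.** *Suppose that $1/T+\Delta/\tau_D>1$ and $b<\xi(e^\xi-1)$. Then there exist $\eta,\kappa$ such that every digital scheme, even with both devices listening, has an unbounded trajectory under some admissible signal, with $d=n=0$.*

*Proof.* Let $Z>1$ solve $Z^b=Z^{b-1}+1$, and put $\gamma=b\log Z$. Then $Z^{-1}=1-e^{-\gamma}$, so
$$\frac\gamma b=\log\Big(1+\frac1{e^\gamma-1}\Big)\le\frac1{e^\gamma-1}.$$
Hence $\gamma(e^\gamma-1)\le b<\xi(e^\xi-1)$, which gives $\gamma<\xi$.

Let $F(p)$ count the binary words of length $p$ whose ones are at least $b$ places apart. We have $F(p)=F(p-1)+F(p-b)$, with $F(p)=1$ for $1-b\le p\le0$. By induction, $F(p)\le Z^{p+b-1}$. In particular, $F(Lb)\le e^{\gamma(L+1)}$.

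Divide time into periods consisting of $Lb$ ticks followed by $\ell=\lfloor Lb/(T-1)\rfloor$ ticks. The period length $P=(Lb+\ell)\delta$ satisfies $\ell\delta\le P/T$, and $P/L\to\Delta/(1-1/T)$ as $L\to\infty$. Fix $L$ so large that
$$\ell\ge1,\qquad L+1\le P/\tau_D,\qquad\gamma(L+1)<EP .$$

In each period, the attacker places a pulse on every attempt in the first $Lb$ ticks. It covers the other $\ell$ ticks by one interval of length $(\ell-\frac12)\delta$. As in Lemma 2, this signal is admissible with $\eta=2P/\tau_D$ and $\kappa=2P/T$. No packet is delivered. As the initial state varies, the controller can therefore produce at most $e^{\gamma(L+1)I}$ different inputs on $[0,IP[$.

Let $x(0)$ range over the invariant subspace of $A$ associated with the eigenvalues of positive real part. On this subspace, $e^{At}$ multiplies volume by $e^{Et}$. For a fixed input, the initial states with $\|x(IP)\|\le M$ thus have volume at most $C_Me^{-EPI}$, with $C_M$ independent of $I$ and of the input.

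It follows that the initial states with $\sup_t\|x(t)\|\le M$ have outer measure at most $C_Me^{(\gamma(L+1)-EP)I}$ for every $I$. They form a null set. Taking the union over integers $M$, almost every initial state in the subspace gives an unbounded trajectory. ∎

The pair $(A_\delta,B_\delta)$ is stabilizable for all sufficiently small $\delta$. Theorems 1, 3 and 4 therefore give the following classification.

**Corollary 1.** *Suppose that $A$ is not Hurwitz. Let $k=2$ if the controller listens, and $k=1$ otherwise. Whether or not the sensor listens, a stabilizing scheme exists for every $\eta,\kappa$ if $1/T+\Delta/(k\tau_D)<1$. If $1/T+\Delta/(k\tau_D)>1$, there are $\eta,\kappa$ for which none exists.*

## IV. Example

Consider the process used in [2],
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&1\end{bmatrix},$$
with $\Delta=0.1$ s. Here $E=2$, and $(A_\delta,B_\delta)$ is controllable for every $\delta$.

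Let $T=2$. Condition (2) requires $\tau_D>0.2$ s, whereas (3) requires only $\tau_D\ge0.1$ s. For $\tau_D=0.15$ s,
$$\frac1T+\frac\Delta{\tau_D}=\frac76,\qquad\frac1T+\frac\Delta{2\tau_D}=\frac56 .$$
By Theorem 3, every controller that sees only packets fails for some $\eta$ and $\kappa$. With the period $\delta=0.01$ s already used in [2], formula (7) gives $R_5\approx2.51>E$. By Theorem 4, a listening digital controller with this clock can be designed for any $\eta$ and $\kappa$.

Heavier attacks call for faster clocks. If $1/T=0.95$ and $1\text{ s}<\tau_D<2\text{ s}$, then $\xi=4$. To handle all $\eta$ and $\kappa$, at least 215 ticks per $\Delta$ are necessary by Theorem 5, and 2294 suffice by (8).

## V. Concluding remarks

The threshold $1/T+\Delta/\tau_D=1$ marks the point beyond which an attacker can destroy all packets. For a controller that detects jamming without error, the limit of deterministic stabilization is instead $1/T+\Delta/(2\tau_D)=1$. Between the two, a digital implementation needs on the order of $\xi e^\xi$ ticks per $\Delta$ for large $\xi$.

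Several questions remain open. The digital scheme uses the values of $\eta$ and $\kappa$, and the bounds on its clock rate differ asymptotically by a constant factor. Equality in (3) is settled only when both devices listen and timing is exact. Errors in the detection of jamming are not covered by the present model.
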